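\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nta}{\ensuremath{\mathcal{NTA}}}
\newcommand{\IA}{\mathcal{I\!A}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\const}{\operatorname{const}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Viol}{\mathit{Viol}}
\newcommand{\fF}{\mathsf{F}}
\newcommand{\fD}{\mathsf{D}}
\newcommand{\FRob}{\mathcal{F}_{Rob}}
\newcommand{\FRobI}{\mathcal{F}_{RobI}}
\newcommand{\FRobLEq}{\mathcal{F}_{RobLEq}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{Certifying Robust Satisfiability of Formulas with $\exp$, $\sin$ and $\cos$ over Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A quantifier-free formula over the reals with $\exp$, $\sin$ and $\cos$ is robustly satisfiable if it stays satisfiable under all sufficiently small continuous perturbations of its terms. Lipparini and Ratschan gave a procedure that proves the satisfiability of a robustly satisfiable system under two provisos: the variables are bounded, and some solution of the equations remains robust after the surplus variables are fixed. We remove both. We introduce a certificate of satisfiability, essentially a refutation of a propositional formula, and show without any unproved conjecture that every robustly satisfiable formula has one. Enlarging the bounds step by step would not give this result, since there is a system that is robustly satisfiable in $\R^7$ but in no box. On the unit cube, with the number of variables and the transcendental subterms fixed and with polynomials written densely, a propositional formula of the same kind can be computed in time polynomial in the input size and in $\log(1/\epsilon)$, where $\epsilon$ is the size of the perturbations tolerated. Finally, we refute the conjecture of Lipparini and Ratschan that adding linear equations is no more powerful than fixing variables.
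\end{abstract}

\section{Introduction}

Non-linear transcendental arithmetic (\nta) is the theory of the real numbers with addition, multiplication, and exponential and trigonometric functions. Satisfiability of its quantifier-free formulas is undecidable~\cite{Ric}. Even when every variable is confined to a compact interval, no unconditional decision procedure is known. A more modest aim is a procedure that never errs and that terminates whenever the answer is \emph{robust}, that is, unaffected by small continuous perturbations of the terms.

Franek, Ratschan and Zgliczynski~\cite{FRZ} reached this aim for bounded systems with at least as many equations as variables, by means of the topological degree. Lipparini and Ratschan~\cite{LR} went on to under-constrained systems. Their certificates fix the surplus variables and apply the degree test to the square system that remains. In the satisfiable case their termination theorem~\cite[Theorem~3]{LR} has two hypotheses besides robustness. The variables must be bounded, and the equations must have a solution that is still robust after such an instantiation. They also show that the second hypothesis excludes some robust systems~\cite[Theorem~1]{LR}.

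Working with the function symbols $\exp$, $\sin$ and $\cos$, we
\begin{itemize}
\item define a certificate of satisfiability that exists for every robustly satisfiable formula, with or without bounds on the variables and for any number of equations (Theorem~\ref{thm:main}),
\item reduce, in polynomial time, the task of telling $2^{-M}$-robustly satisfiable formulas from unsatisfiable ones to propositional satisfiability, where $M$ is given in unary, the domain is the unit cube of a fixed dimension, the transcendental subterms are fixed, and polynomials are written densely (Theorem~\ref{thm:time}),
\item construct a system that is robustly satisfiable in $\R^7$ but in no box (Theorem~\ref{thm:nobox}), and
\item refute the conjecture in~\cite{LR} that instantiating variables and adding linear equations have the same power (Theorem~\ref{thm:conj}).
\end{itemize}

The obstacle is that an unsatisfiable formula may miss satisfiability by a margin for which no lower bound is known. One therefore does not know how fine a grid must be in order to show the relevant sign changes. We prove that, after the points of the domain have been moved slightly, these sign changes become visible on a grid whose width depends on the syntactic complexity of the formula and not on the margin. Hence, if no consistent labelling of that grid by signs violates the formula everywhere, the formula is satisfiable.

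The results are theoretical. The grid widths are computable but extremely small, and we report no experiments.

\head{Content.} Section~\ref{sec:prelim} fixes notation and states the two results on cell decomposition that we use. Section~\ref{sec:goal} defines the certificates, and Section~\ref{sec:method} describes the search for them. Section~\ref{sec:theory} contains the theorems and their proofs. Earlier work is compared in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\head{Notation.} \emph{Terms} are built from variables $x_1,\dots,x_m$ and rational constants by $+$, $\cdot$, $\exp$, $\sin$ and $\cos$. A \emph{formula} $\phi$ is a conjunction of clauses $C$, each a disjunction of literals $l$ of the form $f_l=0$, $f_l\le0$ or $f_l<0$. Different occurrences of a literal count as different literals. Solutions are sought in a \emph{domain} $\Omega$, a product of closed intervals with rational or infinite endpoints. A \emph{box} is a product of compact intervals. We write $|\cdot|$ for the maximum norm and $\clip(a)=\max(-1,\min(1,a))$. The \emph{oscillation} of a function on a set is the diameter of the image of that set.

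\head{Robustness.} Let $\epsilon:\Omega\to(0,\infty)$ be continuous. An \emph{$\epsilon$-perturbation} of $\phi$ is obtained by replacing each $f_l$ with a continuous function $f_l'$ such that $|f_l'-f_l|\le\epsilon$ throughout $\Omega$. We call $\phi$ \emph{$\epsilon$-robustly satisfiable} if all its $\epsilon$-perturbations have a solution in $\Omega$, and \emph{$\epsilon$-robustly unsatisfiable} if none has. We drop the prefix $\epsilon$ if this holds for some $\epsilon$. The definition in~\cite{FRZ,LR} is the case of constant $\epsilon$. Allowing functions changes nothing on a box, and it weakens the hypothesis of robustness on an unbounded domain.

We recall three classes of $C^1$ maps $F$ from a box in $\R^{n+k}$ to $\R^n$~\cite{LR}. A zero $p$ of $F$ is a \emph{robust solution} if, for every neighbourhood of $p$, all continuous maps uniformly close enough to $F$ have a zero in that neighbourhood. The class $\FRob$ consists of the maps with a robust solution. We have $F\in\FRobI$ if some $k$ variables can be fixed at dyadic values so that the resulting map has a robust solution. We have $F\in\FRobLEq$ if $(F,L)$ has a robust solution for some affine $L:\R^{n+k}\to\R^k$.

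\head{Interval arithmetic.} For a term $f$ and a rational box $B$, a fixed algorithm computes a rational interval $\IA_f(B)\supseteq f(B)$. The precision is unlimited, so for cubes $B$ inside a given box the length of $\IA_f(B)$ tends to zero uniformly with the side of $B$~\cite[Definition~1]{FRZ}.

\head{Cell decomposition.} A cylindrical decomposition of a box in $\R^m$ consists of such a decomposition of its projection to $\R^{m-1}$ and, over each cell $X$ of the latter, finitely many continuous functions $\xi_1<\xi_2<\cdots$, called the \emph{sections} over $X$. The first and the last are the bottom and the top of the box. The cells over $X$ are the graphs of the sections and the open \emph{bands} between consecutive graphs. The decomposition is \emph{compatible} with a set if that set is a union of cells.

Binyamini and Vorobjov measure a restricted sub-Pfaffian set by two numbers, its $*$-format (which is at least the ambient dimension) and its $*$-degree. We say that a set, or a function through its graph, has \emph{complexity} $(\fF,\fD)$ if it is restricted sub-Pfaffian with $*$-format at most $\fF$ and $*$-degree at most $\fD$. We write $\const(a)$ for a computable function of $a$, and $\poly_a(b_1,\dots,b_k)$ for $(b_1+\dots+b_k+1)^{\const(a)}$. Only the following properties are needed.

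\begin{fact}[{\cite[Definition~3, Remark~10, Theorems~1 and~2]{BV}}]
\label{fact:BV}
\begin{enumerate}
\item[(a)] On any box, a real polynomial of degree $d$ in $m$ variables has complexity $(\const(m),\poly_m(d))$, whatever its coefficients. The complexity of $\exp$, $\sin$ and $\cos$ on intervals of length at most $1$ is bounded by absolute constants.
\item[(b)] A union of $k$ sets of complexity $(\fF,\fD)$ has complexity $(\fF,k\fD)$.
\item[(c)] A first-order formula of length $\ell$, whose predicates are sets of complexity $(\fF,\fD)$ and whose variables range over compact intervals, defines a set of complexity $(\const(\fF,\ell),\poly_{\fF,\ell}(\fD))$.
\item[(d)] For $k$ subsets of a box, each of complexity $(\fF,\fD)$, there is a cylindrical decomposition of the box compatible with all of them. It has at most $\poly_\fF(k,\fD)$ cells, each of complexity $(\const(\fF),\poly_\fF(\fD))$.
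\end{enumerate}
\end{fact}

See also~\cite[Section~2.2]{BJST}, where the computability of the bounds is spelled out. We never compute the decomposition in (d). Given a term and a rational box, one can compute a bound on the complexity of the term on the box: enclose the ranges of the subterms by interval arithmetic and apply (a)--(c).

\begin{fact}[\cite{Col,BPR}]
\label{fact:CAD}
For formulas over the ordered field of reals with integer coefficients, there are algorithms that decide sentences, eliminate quantifiers, and compute compatible cylindrical decompositions with quantifier-free descriptions of the cells. They run in polynomial time if the number of free and quantified variables is fixed and polynomials are written densely.
\end{fact}

\section{Goal}
\label{sec:goal}

We want a finite object from which the satisfiability of $\phi$ can be verified. Our certificate shows that every attempt to violate $\phi$ everywhere, by choosing signs on a grid, must fail.

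\begin{definition}
\label{def:sign}
Let $\beta$ be a set of boxes. For each literal $l$ and each $\sigma\in\beta$ take propositional variables $P^+_{l,\sigma}$ and $P^-_{l,\sigma}$. Let $V_{l,\sigma}$ be $P^+_{l,\sigma}\vee P^-_{l,\sigma}$ if $l$ is an equation and $P^+_{l,\sigma}$ otherwise, and put
\[\Viol_\sigma:=\bigvee_{C\in\phi}\ \bigwedge_{l\in C}V_{l,\sigma}.\]
For a set $E$ of these variables, the \emph{sign formula} $\Gamma(\beta,E)$ consists of
\begin{enumerate}
\item[(S1)] $\neg P^+_{l,\sigma}\vee\neg P^-_{l,\sigma'}$, for all $l$ and all $\sigma,\sigma'\in\beta$ with $\sigma\cap\sigma'\ne\emptyset$,
\item[(S2)] $\Viol_\sigma$, for all $\sigma\in\beta$,
\item[(S3)] $\neg P$, for all $P\in E$.
\end{enumerate}
\end{definition}

One should read $P^\pm_{l,\sigma}$ as saying that a perturbation of $f_l$ has sign $\pm$ on all of $\sigma$. The set $E$ lists the signs that have been excluded numerically.

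\begin{example}
Let $\phi$ be $f(x)=0$, and let $\beta$ be a subdivision of an interval. By (S1) and (S2), all pieces carry the same sign. If $E$ excludes $+$ on the first piece and $-$ on the last, the sign formula is contradictory. This is the intermediate value theorem.
\end{example}

In defining certificates we may assume that $\Omega=\R^m$. Otherwise replace each $f_l$ with $f_l\circ\pr_\Omega$, where $\pr_\Omega$ is the coordinatewise nearest-point map onto $\Omega$. Satisfiability is unchanged, and interval enclosures and complexity bounds can still be computed. Robust satisfiability is preserved, because an $(\epsilon\circ\pr_\Omega)$-perturbation of the new formula restricts on $\Omega$ to an $\epsilon$-perturbation of the old one.

Lemma~\ref{lem:width} will provide an algorithm that takes $\phi$ and positive rationals $r_1,\dots,r_j$ with $r_1\le1/2$ and $r_{i+1}\le r_i/2$, and returns a \emph{width} $w_j\le r_j$ such that $1/w_j$ is a positive integer. A finite or infinite list $r=(r_1,r_2,\dots)$ of positive rationals is \emph{admissible} if $r_1\le1/2$ and $r_{j+1}\le w_j/2$ for all $j$. Given such a list, put $r_0:=r_1$ and $B_j:=[-3j,3j]^m$, and define the following.
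\begin{itemize}
\item $\beta_j$ is the set of closed cubes of the grid $w_j\Z^m$ that tile the closure of $B_j\setminus B_{j-1}$, and $\beta(r):=\bigcup_j\beta_j$.
\item For $\sigma\in\beta_j$, the cube $\hat\sigma$ consists of the points at distance at most $2r_{j-1}$ from $\sigma$.
\item $E(r)$ contains $P^+_{l,\sigma}$ iff $\IA_{f_l}(\hat\sigma)\subseteq(-\infty,0)$, and $P^-_{l,\sigma}$ iff $\IA_{f_l}(\hat\sigma)\subseteq(0,\infty)$.
\end{itemize}
We write $\Gamma(r)$ for $\Gamma(\beta(r),E(r))$.

\begin{definition}
\label{def:cert}
A \emph{certificate} for $\phi$ is a finite admissible list $r$ together with a resolution refutation of a clausal form of $\Gamma(r)$.
\end{definition}

A checker has to compute the widths, evaluate terms by interval arithmetic, and verify a propositional proof.

\section{Method}
\label{sec:method}

The procedure enumerates the finite admissible lists $r$. As soon as some $\Gamma(r)$ is contradictory, it answers ``satisfiable'' and returns a certificate.

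If $\Omega$ is a box, the procedure runs in parallel the following standard test, for $M=1,2,\dots$ and $\epsilon=2^{-M}$. By Taylor expansion it computes rational polynomials $p_l$ with
\begin{equation}
\label{eq:approx}
|p_l-f_l|\le\epsilon/8\quad\text{on }\Omega.
\end{equation}
It forms $\phi_M$ from $\phi$ by replacing each equation with $|p_l|\le\epsilon/8$ and each inequality with $p_l\le\epsilon/8$. If $\phi_M$ has no solution in $\Omega$, which is decidable by Fact~\ref{fact:CAD}, the answer is ``unsatisfiable''.

\begin{lemma}
\label{lem:unsat}
Every solution of $\phi$ solves $\phi_M$. If $\phi$ is $2^{-M}$-robustly unsatisfiable, then $\phi_M$ has no solution.
\end{lemma}
\begin{proof}
The first claim follows from~(\ref{eq:approx}). Let $x$ solve $\phi_M$. For each equation whose replacement holds at $x$ we have $|f_l(x)|\le\epsilon/4$, and we subtract the constant $f_l(x)$ from $f_l$. For each inequality we subtract $\epsilon$ from $f_l$. The result is an $\epsilon$-perturbation solved by $x$. \qed
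\end{proof}

\section{Theoretical Characterization}
\label{sec:theory}

Our main result places the formulas that have a certificate between the robustly satisfiable and the satisfiable ones.

\begin{theorem}
\label{thm:main}
Let $\phi$ be a formula and $\Omega$ a domain, bounded or not. If $\phi$ has a certificate, it is satisfiable. If $\phi$ is robustly satisfiable, it has a certificate. Hence the procedure of Section~\ref{sec:method}
\begin{itemize}
\item never gives a wrong answer,
\item terminates with a certificate whenever $\phi$ is robustly satisfiable, and
\item terminates whenever $\Omega$ is bounded and $\phi$ is robustly unsatisfiable.
\end{itemize}
\end{theorem}

In particular, $F=0$ has a certificate for every $F\in\FRob$ given by terms. The class $\FRob$, a strict upper bound on $\FRobI$ in~\cite[Theorem~1]{LR}, thus becomes a lower bound.

Boundedness cannot be dropped from the last item. Any unsatisfiable system $F=0$ is $(|F|/2)$-robustly unsatisfiable. But such systems are not recursively enumerable~\cite{Mat}, since the equations $\sin u=0$ and $\sin(ux_i)=0$ with $u\in[3,4]$ force the $x_i$ to be integers.

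In fixed dimension we obtain a quantitative version.

\begin{theorem}
\label{thm:time}
Fix $m$ and terms $t_1,\dots,t_k$ in $x_1,\dots,x_m$, and let $\Omega=[0,1]^m$. Consider formulas $\phi$ in which each $f_l$ is a densely written integer polynomial in $x_1,\dots,x_m,t_1,\dots,t_k$. From $\phi$ and $M\ge1$ one can compute, in time polynomial in $M$ and the bit size of $\phi$, a propositional formula $\Gamma$ such that
\begin{itemize}
\item if $\Gamma$ is contradictory, then $\phi$ is satisfiable, and
\item if $\phi$ is $2^{-M}$-robustly satisfiable, then $\Gamma$ is contradictory.
\end{itemize}
Hence a procedure with a SAT oracle, which never errs and is not given $M$, decides every such $\phi$ that is $2^{-M}$-robustly satisfiable or $2^{-M}$-robustly unsatisfiable in time polynomial in $M$ and the size of $\phi$.
\end{theorem}

One might hope to obtain Theorem~\ref{thm:main} by applying a procedure for bounded robust instances to larger and larger boxes. The next theorem shows that such a procedure need never meet a robustly satisfiable instance.

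\begin{theorem}
\label{thm:nobox}
There is a system of three equations and two inequalities that is $\frac14$-robustly satisfiable in $\R^7$ and is not robustly satisfiable in any box.
\end{theorem}

Finally, Lipparini and Ratschan prove $\FRobI\subseteq\FRobLEq$ and conjecture equality~\cite[Theorem~2]{LR}. Equality fails already for polynomials.

\begin{theorem}
\label{thm:conj}
The map $F(x,y,z)=(xy+yz+zx)\cdot(x,y)$ on $[-1,1]^3$ belongs to $\FRobLEq\setminus\FRobI$.
\end{theorem}

Section~\ref{sub:repar} constructs the maps that move points, and Section~\ref{sub:sign} relates sign formulas to perturbations. Sections~\ref{sub:term}--\ref{sub:conj} prove the four theorems in order. Section~\ref{sub:quant} adds bounded quantifiers.

\subsection{Reparametrization}
\label{sub:repar}

Throughout this subsection $h_1,\dots,h_s:[0,1]^m\to[-1,1]$ are continuous functions of complexity $(\fF,\fD)$, and $N$ is a positive integer. No modulus of continuity is assumed to be known.

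Write points as $(x,t)$ with $x\in[0,1]^{m-1}$. A family $\Theta$ of functions of $x$ \emph{separates at $x$} if, whenever $t\le t'$ and $\max_i|h_i(x,t)-h_i(x,t')|\ge1/N$, some $\theta\in\Theta$ satisfies $t<\theta(x)<t'$.

\begin{lemma}
\label{lem:slice}
Let $m\ge1$. There is a family of at most $\poly_\fF(s,\fD,N)$ continuous functions $[0,1]^{m-1}\to[0,1]$, each of complexity $(\const(\fF),\poly_\fF(\fD))$, that separates at every point.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:BV}(d), take a decomposition of $[0,1]^m$ compatible with the sets $\{h_i=a\}$ for $a\in\frac1{2N}\Z\cap[-1,1]$. Let $X$ range over the cells of the underlying decomposition of $[0,1]^{m-1}$.

\emph{Step 1: the sections over $X$ separate at each $x\in X$.} Suppose $t\le t'$ and $|h_i(x,t)-h_i(x,t')|\ge1/N$. One of the levels $a$ lies strictly between the two values. Let $t^*$ be the least point of $[t,t']$ with $h_i(x,t^*)=a$. Then $t<t^*<t'$, and $h_i(x,\cdot)\ne a$ immediately to the left of $t^*$. By compatibility, $(x,t^*)$ lies in no band, so it lies on a section.

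\emph{Step 2: making sections global.} For a section $\xi$ over $X$ and $L>0$, take the usual Lipschitz envelope
\[\xi^L(x):=\min\Bigl\{1,\ \inf_{y\in X}\bigl(\xi(y)+L|x-y|\bigr)\Bigr\},\qquad x\in[0,1]^{m-1}.\]
It is continuous with values in $[0,1]$. By Fact~\ref{fact:BV}(a,c) it has complexity $(\const(\fF),\poly_\fF(\fD))$, \emph{independently of $L$}.

Let $Y\subseteq X$ be compact. We claim that for all large $L$ the envelopes of the sections over $X$ separate at every point of $Y$. For $x\in Y$ we have $\xi^L(x)\le\xi(x)$, and only points $y$ with $|x-y|\le1/L$ can give a smaller value. Since $\xi$ is continuous on $X$ and $Y$ is compact, $\xi^L\to\xi$ uniformly on $Y$. The set
\[\{(x,t,t'): x\in Y,\ t\le t',\ \max_i|h_i(x,t)-h_i(x,t')|\ge1/N\}\]
is compact. On it, the continuous function $\max_\xi\min(\xi(x)-t,\,t'-\xi(x))$ is positive by Step~1, hence at least some $\gamma>0$. The claim holds once $|\xi^L-\xi|<\gamma$ on $Y$ for all sections $\xi$ over $X$.

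\emph{Step 3: ordering the cells.} The \emph{type} of $X$ is the word in $\{0,1\}^{m-1}$ whose $i$-th letter is $0$ if the projection of $X$ to $\R^i$ is a graph, and $1$ if it is a band. Every $z\in\overline X\setminus X$ lies in a cell of lexicographically smaller type. To see this, let $z'$ and $X'$ be the projections of $z$ and $X$ that forget the last coordinate. If $z'\notin X'$, use induction on the dimension. If $z'\in X'$, then continuity of the sections over $X'$ shows that $X$ is a band and that $z$ lies on one of the two graphs bounding it.

We build the family in $2^{m-1}$ rounds, one for each type, in increasing order. At the start of a round let $W$ be the set of points at which the functions chosen so far separate. It is open in $[0,1]^{m-1}$, since its complement is the projection of a compact set of triples $(x,t,t')$. By induction it contains all cells of smaller type. So for each cell $X$ of the current type, $Y=\overline X\setminus W$ is a compact subset of $X$. Choose one $L$ that is large enough in Step~2 for all these $X$, and add the envelopes of their sections. The enlarged family separates on all cells of the current type.

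In the end the family separates everywhere, and it has at most one member for each section. \qed
\end{proof}

Call a continuous map $\Phi:[0,1]^m\to[0,1]^m$ \emph{triangular} if its $i$-th component depends only on $u_1,\dots,u_i$, is non-decreasing in $u_i$, and equals $u_i$ when $u_i\in\{0,1\}$.

\begin{lemma}
\label{lem:repar}
There is an integer $K=\poly_\fF(s,\fD,N)$, depending only on $\fF,s,\fD,N$, and a triangular map $\Phi$ of complexity $(\const(\fF),K)$ such that
\begin{enumerate}
\item[(i)] $|\Phi(u)-u|\le1/N$ for all $u$, and
\item[(ii)] $|h_i(\Phi(u))-h_i(\Phi(u'))|\le1/N$ for all $i$, whenever $|u-u'|\le1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $\theta_1,\dots,\theta_S$ be given by Lemma~\ref{lem:slice} with $3N$ in place of $N$. For $a=0,\dots,N-1$ in turn, list the number $a/N$, followed by the $S$ numbers
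\[\max\bigl(a/N,\ \min((a+1)/N,\ \theta_b(x))\bigr),\qquad b=1,\dots,S,\]
in non-decreasing order. End the list with $1$. With $R:=N(S+1)$, this defines continuous functions
\[0=\tau_0\le\tau_1\le\dots\le\tau_R=1,\qquad\tau_{a(S+1)}=a/N.\]
Every $\theta_b(x)$ occurs among the $\tau_j(x)$. Hence
\begin{equation}
\label{eq:osc}
h_i(x,\cdot)\text{ has oscillation at most }1/(3N)\text{ on }[\tau_j(x),\tau_{j+1}(x)].
\end{equation}

To bound the complexity of $\tau_j$, take a decomposition compatible with the graphs of all the listed functions before sorting. Over each base cell each of them is a section, so their order is constant there. The graph of $\tau_j$ is therefore a union of cells. By Fact~\ref{fact:BV}(b,d) it has complexity $(\const(\fF),\poly_\fF(s,\fD,N))$.

Define $\tau(x,\cdot)$ to be affine on each interval $[j/R,(j+1)/R]$, with $\tau(x,j/R)=\tau_j(x)$. It is non-decreasing and fixes every $a/N$, so it moves points by at most $1/N$. Apply the induction hypothesis, with $3N$ in place of $N$, to the $s(R+1)$ functions $x\mapsto h_i(x,\tau_j(x))$. This gives $\Phi'$ and $K'$. Put
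\[\Phi(v,t):=\bigl(\Phi'(v),\ \tau(\Phi'(v),t)\bigr).\]
This map is triangular and satisfies (i).

Let $|v-v'|\le1/K'$ and $t\le t'\le t+1/R$, and write $x=\Phi'(v)$ and $x'=\Phi'(v')$. For $j=\lceil Rt\rceil$, both $t$ and $t'$ are within $1/R$ of $j/R$. By~(\ref{eq:osc}) and the choice of $\Phi'$, consecutive members of
\[h_i(x,\tau(x,t)),\quad h_i(x,\tau_j(x)),\quad h_i(x',\tau_j(x')),\quad h_i(x',\tau(x',t'))\]
differ by at most $1/(3N)$. So (ii) holds for every $K\ge\max(K',R)$.

The graph of $\Phi$ is a union of $R$ sets, each defined from $\Phi'$, $\tau_j$ and $\tau_{j+1}$ by a formula of length $\const(m)$. The induction has $m\le\fF$ steps, so all bounds have the stated form. We take for $K$ a common upper bound of that form. \qed
\end{proof}

\begin{lemma}
\label{lem:algo}
Fix $m$. Suppose that the graphs of the $h_i$ are given by quantifier-free formulas with densely written integer polynomials, and that $N$ is given in unary. Then one can compute in polynomial time an integer $K$ in unary and such a formula for a triangular map $\Phi$ satisfying (i) and (ii).
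\end{lemma}

\begin{proof}
Follow the last two proofs, with Fact~\ref{fact:CAD} in place of Fact~\ref{fact:BV}, keeping a quantifier-free description of every cell and every graph. The order of the functions over a base cell is found by deciding sentences.

It remains to choose $L$ in each round of Step~3. Describe the envelopes by quantifier-free formulas with $L$ as a free variable. The statement that the enlarged family separates on all cells of the current type is then a formula of polynomial size with boundedly many quantified variables. Its only free variable is $L$, and it is true for all large $L$. Eliminate the quantifiers. Any integer beyond the real roots of the resulting non-zero polynomials is a valid choice, and Cauchy's root bound supplies one of polynomial bit size.

The construction has a number of stages that depends only on $m$. Each stage makes polynomially many calls to Fact~\ref{fact:CAD}, in boundedly many variables, on the output of earlier stages. So the total time is polynomial. \qed
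\end{proof}

\subsection{Sign formulas and perturbations}
\label{sub:sign}

For $\eta,\mu>0$, put $g_l:=f_l+\eta$ if $l$ is a strict inequality and $g_l:=f_l$ otherwise, and let
\begin{equation}
\label{eq:h}
h_l:=\clip(g_l/\mu).
\end{equation}
By Fact~\ref{fact:BV}(a,c), the complexity of $h_l$ on a given box has a bound that \emph{does not depend on $\eta$ or $\mu$}.

\begin{lemma}
\label{lem:assign}
Suppose that $\phi$ has no solution in a box $B$, and let $\eta>0$. Then there is $\mu>0$ with the following property. Let $\beta$ be a set of boxes and $\Phi:\bigcup\beta\to B$ a map such that every $h_l\circ\Phi$ has oscillation less than $1$ on every $\sigma\in\beta$. Make $P^\pm_{l,\sigma}$ true iff $\pm g_l>0$ on $\Phi(\sigma)$. This assignment satisfies (S1) and (S2).
\end{lemma}

\begin{proof}
Put $v_l:=|g_l|$ for equations and $v_l:=g_l$ for inequalities, and let $v:=\max_C\min_{l\in C}v_l$. Wherever $l$ is false we have $v_l>0$. So $v$ is positive on $B$, and we let $\mu$ be its minimum.

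Intersecting boxes have intersecting images, which gives (S1). For (S2), pick $u\in\sigma$ and a clause $C$ with $v_l(\Phi(u))\ge\mu$ for all $l\in C$. For these literals $h_l(\Phi(u))=\pm1$, with sign $+$ in the case of an inequality. By the bound on the oscillation, $g_l$ has this same strict sign on all of $\Phi(\sigma)$. \qed
\end{proof}

\begin{lemma}
\label{lem:perturb}
Let $\beta$ be a locally finite set of boxes with union $\Omega$, and let $\Xi$ be a homeomorphism of $\Omega$. Suppose that an assignment satisfies (S1) and (S2), and that $\pm f_l>-\epsilon$ on $\Xi(\sigma)$ whenever $P^\pm_{l,\sigma}$ is true. Then $\phi$ has an unsatisfiable $\epsilon$-perturbation.
\end{lemma}

\begin{proof}
Let $A_l^\pm$ be the union of the sets $\Xi(\sigma)$ with $P^\pm_{l,\sigma}$ true. The sets $A_l^+$ and $A_l^-$ are closed by local finiteness and disjoint by (S1). Choose a continuous $\chi_l:\Omega\to[-1,1]$ equal to $\pm1$ on $A_l^\pm$, and put $f_l':=f_l+\epsilon\chi_l$. Then $\pm f_l'>0$ on $A_l^\pm$. By (S2), on each $\Xi(\sigma)$ some clause of the perturbed formula is false. These sets cover $\Omega$. \qed
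\end{proof}

\subsection{Termination}
\label{sub:term}

Here $\Omega=\R^m$. The width used near the origin must not change when the list $r$ is extended. We achieve this by reparametrizing one box after another, each time by so little that the earlier estimates survive. Let $Q_j:=[-3j-1,3j+1]^m$.

\begin{lemma}
\label{lem:width}
Let $r_1,\dots,r_J$ be positive rationals with $r_1\le1/2$ and $r_{j+1}\le r_j/2$. There are numbers $w_j\le r_j$, reciprocals of positive integers, where $w_j$ is computed from $\phi$ and $r_1,\dots,r_j$ alone, with the following property. For all $\eta,\mu>0$ there are continuous maps $\Phi_1,\dots,\Phi_J:\R^m\to\R^m$ such that for all $j\le J$
\begin{enumerate}
\item[(a)] $|\Phi_j(u)-u|\le r_j$ for all $u$, and $\Phi_j(u)=u$ if $|u|\ge3j+2$;
\item[(b)] every $h_l\circ\Phi_1\circ\dots\circ\Phi_j$ has oscillation at most $1/2$ on every subset of $Q_j$ of diameter at most $3w_j$.
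\end{enumerate}
\end{lemma}

\begin{proof}
We proceed by induction on $j$. Along with $w_j$ we compute a bound, independent of $\eta$ and $\mu$, on the complexity of $\Phi_j$ on $[-3j-2,3j+2]^m$. Outside this box $\Phi_j$ will be the identity.

The maps $\Phi_1,\dots,\Phi_{j-1}$ together move points by at most $1$, so starting from $Q_j$ they never leave $B_{j+1}$. By Fact~\ref{fact:BV} we can compute a complexity bound, independent of $\eta$ and $\mu$, for the functions $h_l\circ\Phi_1\circ\dots\circ\Phi_{j-1}$ on $Q_j$. Rescale $Q_j$ to the unit cube and apply Lemma~\ref{lem:repar} with $N=\lceil(6j+2)/r_j\rceil$. We get a computable $K$ and a map $\Phi:Q_j\to Q_j$ that moves points by at most $r_j$. After composition with $\Phi$, these functions have oscillation at most $1/N\le1/2$ on sets of diameter at most $1/K$.

Put $w_j:=1/(3KN)$. With $\pr$ denoting the coordinatewise nearest-point map onto $Q_j$, put
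\[\Phi_j(u):=u+\max\bigl(0,\,1-|u-\pr(u)|\bigr)\cdot\bigl(\Phi(\pr(u))-\pr(u)\bigr).\]
This map equals $\Phi$ on $Q_j$, so (a) and (b) hold. Its complexity is bounded by Lemma~\ref{lem:repar} and Fact~\ref{fact:BV}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{A certificate implies satisfiability.} Let $\phi$ be unsatisfiable and $r=(r_1,\dots,r_J)$ admissible. We show that $\Gamma(r)$ is satisfiable.

If $P^\pm_{l,\sigma}\in E(r)$, then $\pm f_l<0$ on the compact set $\hat\sigma$. As $E(r)$ is finite, we can choose $\eta>0$ so small that also $\pm g_l<0$ on $\hat\sigma$ in all these cases. Take $\mu$ from Lemma~\ref{lem:assign} for $B=B_{J+1}$, and then $\Phi_1,\dots,\Phi_J$ from Lemma~\ref{lem:width}. The map $\Phi:=\Phi_1\circ\dots\circ\Phi_J$ moves points by at most $2r_1\le1$, so it sends $B_J$ into $B_{J+1}$.

Let $\sigma\in\beta_j$. By admissibility $\sum_{j<i\le J}r_i\le w_j$. Hence $\Phi_{j+1}\circ\dots\circ\Phi_J$ maps $\sigma$ to a subset of $Q_j$ of diameter at most $3w_j$. By (b), every $h_l\circ\Phi$ has oscillation at most $1/2$ on $\sigma$. So the assignment of Lemma~\ref{lem:assign} satisfies (S1) and (S2).

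For (S3) it suffices, by the choice of $\eta$, to show that $\Phi(\sigma)\subseteq\hat\sigma$. This is clear for $j\le2$, since $r_0=r_1$. Let $j\ge3$ and $u\in\sigma$, so that $|u|\ge3j-3$. The map $\Phi_{j-1}\circ\dots\circ\Phi_J$ moves $u$ by at most $2r_{j-1}\le1$, to a point of norm at least $3(j-2)+2$. By (a), that point is fixed by $\Phi_1,\dots,\Phi_{j-2}$. Thus $\Phi(u)\in\hat\sigma$.

\emph{Robust satisfiability implies a certificate.} Let $\phi$ be $\epsilon$-robustly satisfiable. Choose an infinite admissible list $r$ term by term. Take $r_j$ so small that, for all $l$ and all cubes $B\subseteq B_{j+2}$ of side at most $5r_j$, the length of $\IA_{f_l}(B)$ is less than the minimum of $\epsilon$ on $B_{j+2}$. This condition for $r_j$ covers the cubes $\hat\sigma$ with $\sigma\in\beta_{j+1}$, and the one for $r_1$ also covers those with $\sigma\in\beta_1$. Consequently
\[P^\pm_{l,\sigma}\notin E(r)\quad\Longrightarrow\quad\pm f_l>-\epsilon\text{ on }\sigma.\]

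The cubes in $\beta(r)$ form a locally finite cover of $\R^m$. If the infinite set of propositional formulas $\Gamma(r)$ were satisfiable, Lemma~\ref{lem:perturb} with $\Xi=\mathrm{id}$ would give an unsatisfiable $\epsilon$-perturbation of $\phi$. So $\Gamma(r)$ is contradictory. Since $w_j$ depends only on $r_1,\dots,r_j$, it is the increasing union of the finite sets $\Gamma(r_1,\dots,r_J)$. By propositional compactness one of these is contradictory, and it has a resolution refutation.

The assertions about the procedure follow from these two implications and Lemma~\ref{lem:unsat}. \qed
\end{proof}

\begin{remark}
The proof needs only that interval enclosures and complexity bounds for the $f_l$ can be computed on boxes inside $\Omega$. The polynomials in~(\ref{eq:approx}) can then be taken to be Bernstein polynomials. So Theorem~\ref{thm:main} also covers terms containing $\tan$, provided that its arguments avoid the poles throughout $\Omega$.
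\end{remark}

\subsection{Run time in fixed dimension}
\label{sub:time}

A uniform grid that resolves the values of the $f_l$ up to $2^{-M}$ is exponentially large in $M$. We avoid it by reparametrizing twice. The first map is computed, and it magnifies the region where polynomial approximations of the $f_l$ are small. Of the second map we need only the existence.

\begin{proof}[of Theorem~\ref{thm:time}]
Let $\epsilon=2^{-M}$. Bounds called polynomial are polynomial in $M$ and the size of $\phi$.

\emph{Construction.} The fixed terms $t_i$ can be approximated within $2^{-M'}$ by rational polynomials in time polynomial in $M'$: replace $\exp$, $\sin$ and $\cos$ with Taylor polynomials of degree $O(M')$. On a fixed box around the range of $(x,t_1,\dots,t_k)$, the input polynomials have Lipschitz constants of polynomial bit size. So polynomials $p_l$ satisfying~(\ref{eq:approx}) can be computed in polynomial time.

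Apply Lemma~\ref{lem:algo} with $N=8$ to the functions $q_l:=\clip(p_l/\epsilon)$. We obtain a triangular map $\Psi$ and a polynomially bounded $K_0$ such that
\begin{equation}
\label{eq:psi}
|q_l(\Psi(u))-q_l(\Psi(u'))|\le1/8\quad\text{whenever }|u-u'|\le1/K_0.
\end{equation}

The graph of $\Psi$ is a union of cells of any decomposition compatible with the sets on which its defining polynomials are positive, zero or negative. By Fact~\ref{fact:BV} it has bounded format and polynomial degree. The same then holds for the functions $h_l\circ\Psi$, with $h_l$ as in~(\ref{eq:h}), uniformly in $\eta$ and $\mu$. Let $K_1\ge K_0$ be at least the number $K$ that Lemma~\ref{lem:repar} gives for these bounds and $N=2K_0$. We can take for $K_1$ the value of a fixed polynomial.

Let $\beta$ be the subdivision of $[0,1]^m$ into cubes of side $1/K_1$, and let $z_\sigma$ be the centre of $\sigma$. Put
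\[P^\pm_{l,\sigma}\in E\quad:\Longleftrightarrow\quad\pm q_l(\Psi(z_\sigma))\le-1/2.\]
By Fact~\ref{fact:CAD}, the formula $\Gamma:=\Gamma(\beta,E)$ can be computed in polynomial time.

\emph{If $\phi$ is unsatisfiable, then $\Gamma$ is satisfiable.} Take $\eta=\epsilon/8$, and take $\mu$ from Lemma~\ref{lem:assign} for $B=[0,1]^m$. Let $\Phi$ be given by Lemma~\ref{lem:repar} for the functions $h_l\circ\Psi$ and $N=2K_0$. Lemma~\ref{lem:assign}, applied to $\Psi\circ\Phi$, yields an assignment satisfying (S1) and (S2).

Let $P^\pm_{l,\sigma}\in E$. Every point of $\Phi(\sigma)$ is within $1/(2K_1)+1/(2K_0)\le1/K_0$ of $z_\sigma$. By~(\ref{eq:psi}) we have $\pm q_l\le-3/8$ on $\Psi(\Phi(\sigma))$. There it follows that $\pm p_l\le-3\epsilon/8$, that $\pm f_l\le-\epsilon/4$, and that $\pm g_l<0$. So (S3) holds as well.

\emph{If $\Gamma$ is satisfiable, then $\phi$ is not $\epsilon$-robustly satisfiable.} Fix a satisfying assignment. If $P^\pm_{l,\sigma}$ is true, it is not in $E$. By~(\ref{eq:psi}) we then have $\pm q_l>-5/8$, and hence $\pm f_l>-3\epsilon/4$, on $\Psi(\sigma)$.

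For $0<\lambda<1$ let $\Xi:=(1-\lambda)\Psi+\lambda\,\mathrm{id}$. This map is triangular, and its $i$-th component is strictly increasing in $u_i$. So it is a homeomorphism of the cube. For small $\lambda$, uniform continuity of the $f_l$ gives $\pm f_l>-\epsilon$ on $\Xi(\sigma)$ whenever $P^\pm_{l,\sigma}$ is true. Now apply Lemma~\ref{lem:perturb}.

For the last assertion, run through $M=1,2,\dots$. For each $M$, submit $\Gamma$ to the oracle and perform the test of Lemma~\ref{lem:unsat}, which takes polynomial time by Fact~\ref{fact:CAD}. \qed
\end{proof}

\subsection{Bounded versus unbounded robustness}
\label{sub:nobox}

We start from a classical kind of example, a map on an infinite mapping telescope that is null-homotopic on every compact set but not globally (see~\cite{McG}). We choose it periodic, so that it can be expressed with sines and cosines.

\begin{proof}[of Theorem~\ref{thm:nobox}]
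For $j\in\Z$ take a cylinder $Z_j=[2\pi j,2\pi(j+1)]\times S^1$, with $S^1\subseteq\mathbb C$. Attach the right end of $Z_j$ to the left end of $Z_{j+1}$ by $z\mapsto z^4$. Call the resulting space $T$, and let $t:T\to\R$ be the first coordinate. The space $T$ is a cell complex. Its edges are the circles $a_j=t^{-1}(2\pi j)$ and the segments $z=1$. It has one $2$-cell $e_j$ in each $Z_j$, with $\partial e_j=a_j-4a_{j+1}$. Let $q:T\to S^2$ be invariant under the shift $j\mapsto j+1$, constant on the edges, and of degree one on each $e_j$.

\emph{(A) The map $q$ is null-homotopic on every compact subset of $T$.} Indeed, $t^{-1}([-2\pi J,2\pi J])$ deformation retracts onto the circle $a_J$, and $S^2$ is simply connected.

\emph{(B) The maps $q$ and $-q$ are not homotopic.} The pull-back by $q$ of a generator of $H^2(S^2;\Z)$ is the class $c$ of the cochain with value $1$ on each $e_j$. The antipodal map of $S^2$ has degree $-1$, so a homotopy would give $2c=0$. There would then be integers $b_j$ with $b_j-4b_{j+1}=2$ for all $j$, that is, $3b_j+2=4(3b_{j+1}+2)$. The non-zero integer $3b_0+2$ would be divisible by every power of $4$.

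The quotient $T_0$ of $T$ by the shift is a compact two-dimensional polyhedron. So it has an embedding $\iota$ into the Euclidean ball $\|v\|\le1/2$ of $\R^5$. Then $(e^{it},\iota)$ embeds $T_0$ into $S^1\times\R^5$, and we identify $T$ with the preimage of $T_0$ in $\R\times\R^5$. Being a compact polyhedron, $T_0$ is a retract of an open neighbourhood. Shrink this neighbourhood until the retraction changes the angle $t$ by less than $\pi$. The retraction then lifts to a retraction $\rho:U\to T$, commuting with the shift, of a periodic open set $U\supseteq T$.

By the Stone--Weierstrass theorem there is a rational polynomial $G$ in $\cos t$, $\sin t$ and $v$ with $G\le-1$ on $T$, and $G>0$ at all points outside $U$ with $\|v\|\le1$. The set $X:=\{G\le0,\ \|v\|\le1\}$ lies in $U$ and is compact modulo the shift. By the same theorem there is a triple $H$ of such polynomials with $\|H-q\circ\rho\|\le1/4$ on $X$. Our system, in the variables $(t,v,y)\in\R\times\R^5\times\R$, is
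\[y\cdot H(t,v)=0\ \wedge\ G(t,v)\le0\ \wedge\ \|v\|^2-1\le0.\]

Consider a $\frac14$-perturbation, with equations $F'=0$. Both perturbed inequalities hold on $T\times\R$. On $T$ we have $\|F'(\cdot,\pm1)\mp q\|\le(\sqrt3+1)/4<1$. If $F'$ had no zero in $T\times[-1,1]$, then $q$ and $-q$ would be homotopic in $\R^3\setminus\{0\}$, hence in $S^2$, contrary to (B). So the system is $\frac14$-robustly satisfiable.

Now take a box in $\R^7$, and let $X_0$ be the intersection of $X$ with its projection to the coordinates $(t,v)$. If $X_0$ is empty, the box contains no solution. Otherwise $H:X_0\to\R^3\setminus\{0\}$ is homotopic to $q\circ\rho$, and so it is null-homotopic by (A). Hence there is a continuous $\tilde H:X_0\times[-1,1]\to\R^3\setminus\{0\}$ with $\tilde H(\cdot,\pm1)=\pm H$. For $\gamma>0$ define, on $X_0\times\R$,
\[F'(\cdot,y):=\begin{cases}\gamma\,\tilde H(\cdot,y/\gamma)&\text{if }|y|\le\gamma,\\ y\,H&\text{if }|y|\ge\gamma.\end{cases}\]
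This map is continuous, has no zero, and differs from $yH$ by $O(\gamma)$. Extend the difference to $\R^7$ with the same bound by Tietze's theorem, and leave the inequalities unchanged. We obtain arbitrarily small perturbations with no solution in the box. \qed
\end{proof}

\subsection{Instantiating variables versus adding equations}
\label{sub:conj}

\begin{proof}[of Theorem~\ref{thm:conj}]
Let $L=x+y+z$, and use the coordinates $(x,y,s)$ with $s=L$. Then $(F,L)$ is the member $\lambda=1$ of the family
\[\Bigl(\bigl(\lambda s(x+y)-(x^2+xy+y^2)\bigr)\cdot(x,y),\ s\Bigr),\qquad0\le\lambda\le1.\]
Each member vanishes only at the origin. So does each map on the segment from the member $\lambda=0$ to $(-x,-y,s)$. Hence $(F,L)$ has degree $\pm1$ on every small ball around the origin. The origin is therefore a robust solution~\cite[Lemma~1]{FRZ}, and $F\in\FRobLEq$.

The zero set of $F$ is the cone $xy+yz+zx=0$, because this cone contains the line $x=y=0$. Fix any one variable at any value $c$, and call the other two $a$ and $b$. Regard the restriction of $F$ as a map $f:\R^2\to\mathbb C$. Its zero set $(a+c)(b+c)=c^2$ is a hyperbola or a pair of crossing lines. Every component of the complement is simply connected, so there we can write $f=|f|e^{i\alpha}$ with $\alpha$ continuous, where $|f|$ is the complex modulus.

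Given $\gamma>0$, take a continuous real function $\chi$ equal to $0$ on $[0,\gamma/2]$ and to $1$ on $[\gamma,\infty)$. Put
\[f':=\max(|f|,\gamma)\,e^{i\chi(|f|)\alpha},\]
reading the exponent as $0$ where $f=0$. Then $f'$ is continuous, has no zero, and is within $2\gamma$ of $f$. So no instantiation of $F$ has a robust solution, and $F\notin\FRobI$. \qed
\end{proof}

\subsection{Bounded quantifiers}
\label{sub:quant}

Triangular maps respect the order of the variables, which gives the following extension. Consider
\[\psi(x):=\mathsf Q_1y_1\in[0,1]\ \cdots\ \mathsf Q_dy_d\in[0,1]\ \ \phi(x,y),\qquad\mathsf Q_i\in\{\exists,\forall\}.\]
Solutions $x$ are sought in $\Omega$, and terms are perturbed as functions on $\Omega\times[0,1]^d$.

\begin{proposition}
There is a procedure that terminates only on satisfiable $\psi$ and on all robustly satisfiable $\psi$. Under the hypotheses of Theorem~\ref{thm:time}, with $m+d$ variables, the polynomial-time construction of $\Gamma$ extends to $\psi$.
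\end{proposition}

\begin{proof}
Use cubes $\sigma=\sigma_0\times I_1\times\dots\times I_d$. Here $\sigma_0$ is a cube in the variables $x$ as before, and the $I_i$ run through the grid intervals of $[0,1]$ of the same side. Replace (S2) with the formulas
\[\mathsf Q_1^*I_1\cdots\mathsf Q_d^*I_d\ \Viol_\sigma,\]
one for each $\sigma_0$, where $\exists^*$ is a conjunction and $\forall^*$ a disjunction. Multiply the boxes $B_j$ and $Q_j$ by $[0,1]^d$, and order the variables as $x,y_1,\dots,y_d$.

For every map used in Sections~\ref{sub:term} and~\ref{sub:time}, the $x$-part now depends only on $x$, and for fixed $x$ the $y$-part is triangular. Indeed, this property survives composition, and also convex combination with the identity with weights depending only on $x$. The $i$-th component of a triangular map is onto as a function of its last argument. So the prefix may equally be evaluated before or after applying such a map. It remains to adapt the two lemmas of Section~\ref{sub:sign} to these maps. Let $\overline{\mathsf Q}$ be the dual prefix.

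In Lemma~\ref{lem:assign}, take iterated extrema of $v$, with a minimum for $\exists$ and a maximum for $\forall$. The result is a continuous function of $x$ that is positive wherever $\psi$ is false. Let $\mu$ be its minimum on the box. Then $\overline{\mathsf Q}y\ v(\Phi(x,y))\ge\mu$ holds for all $x$ covered by the cubes. As before, $\Viol_\sigma$ is true if $\sigma$ contains a point with $v\circ\Phi\ge\mu$. Every interval $I_i$ contains a point and every point lies in some $I_i$, so induction along the prefix gives the new (S2).

In Lemma~\ref{lem:perturb}, the perturbed formula $\phi'$ is false on $\Xi(\sigma)$ whenever $\Viol_\sigma$ is true. By induction along the prefix, the new (S2) gives $\overline{\mathsf Q}y\ \neg\phi'(\Xi(x,y))$ for all $x$. So the perturbed $\psi$ is false everywhere.

The two implications in each of Sections~\ref{sub:term} and~\ref{sub:time} now follow as before. \qed
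\end{proof}

\section{Related Work}
\label{sec:related}

The closest result is the termination theorem of Lipparini and Ratschan~\cite{LR}, which builds on~\cite{FRZ}. Their view of satisfiability checking as certificate search is the starting point of this paper. Their certificates, unlike ours, are practical.

Franek and Kr\v c\'al~\cite{FK} decide whether all perturbations of a given size of a piecewise linear map to $\R^n$ have a zero, on compact complexes of dimension at most $2n-3$. They show that the question is undecidable without a restriction on the dimension. From this, \cite[Theorem~2]{FRZ} deduces that no procedure terminates correctly on all robust under-constrained systems, if the signature contains all rational piecewise linear functions and the terms are accessible only through interval arithmetic. Theorem~\ref{thm:main} does not conflict with this. Our widths are computed from the syntax of the terms, and a certificate proves satisfiability without proving robustness. The sign labels of Definition~\ref{def:sign} are related to the labellings in Tucker's lemma and to the simplicial approximations used by Franek, Kr\v c\'al and Wagner~\cite{FKW}. What we add is that a grid independent of the margin suffices.

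All our complexity bounds rest on the work of Binyamini and Vorobjov~\cite{BV}. Lemma~\ref{lem:repar} is in the spirit of the Yomdin--Gromov lemma~\cite{Gro,Yom}, of which~\cite{BJST} gives an effective Pfaffian version with triangular charts. That lemma produces many charts with bounded derivatives. We need much less regularity, but we need a single continuous map close to the identity. Interpolating between consecutive sections is a standard device from triangulation theorems; see for instance~\cite{Cza}.

Assuming Schanuel's conjecture, the real exponential field is decidable~\cite{MW}, and Berarducci and Gallinaro~\cite{BG} have recently axiomatized its theory under the same assumption. Procedures for $\delta$-satisfiability~\cite{GAC} need no conjecture, but their positive answer concerns a weakened formula. Incremental linearization~\cite{CGIRS} and the MCSAT procedure of~\cite{GLM} can prove satisfiability and work well in practice, but we know of no termination guarantee for them on robustly satisfiable systems of equations.

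\section{Conclusions}
\label{sec:concl}

For formulas with $\exp$, $\sin$ and $\cos$, robust satisfiability by itself guarantees a finite certificate. Neither bounds on the variables nor a robust instantiation are needed. On the unit cube, with the dimension and the transcendental subterms fixed, densely written robust instances reduce to propositional formulas of polynomial size.

We do not know whether the oracle in Theorem~\ref{thm:time} can be dispensed with. It would also be useful to find classes of formulas for which the general bounds of Fact~\ref{fact:BV} can be replaced with ones small enough to run the method.

\end{document}
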